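# A Direct Proof of the Bounds on Maximal Achievable Service Rates of Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider storage systems in which $n$ servers of unit capacity hold the symbols of a linear $[n,k]_q$ code with $k<n$ and dual distance $d^\perp$. Ly and Soljanin bounded the largest rate at which one data object can be served. If its smallest recovery set has size $a$ and $J$ parity checks are orthogonal on that set, the rate lies between $1+J$ and $1+(n-a)/\max\{d^\perp-a,a\}$. For $q>2$, the checks must agree with the recovery coefficients on that set. We give a simpler proof of the upper bound. The existing proofs weigh recovery sets of different sizes against the total capacity and then optimize the division of the demand. We obtain the two terms of the maximum from two separate counts, with no optimization. When $d^\perp>a$, the second count also shows exactly when the rate equals $1+(n-a)/(d^\perp-a)$. The known design conditions for systematic codes follow.

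## I. Introduction

A coded storage system can serve a request for a data object from several different groups of servers. These groups overlap, and each server has limited capacity. The *service rate region* (SRR) records which demands can be met at the same time [1]. Its extent along a coordinate axis is the *maximal achievable rate* of the corresponding object, which measures how popular that object may become before the system is overloaded.

SRRs have been studied for MDS codes [1], [2], Reed–Muller codes [3], [4], and Hamming codes [5]. For an arbitrary binary linear code, Ly and Soljanin [6, Thm. 1] bounded the maximal achievable rate from below by the orthogonal checks of majority-logic decoding (MLD), and from above by the dual distance. They also showed that designs in the dual of a systematic code make the upper bound tight. Further design conditions appear in [7]. Yadav, Choudhary, and Bhaintwal [8, Lem. 3, Thm. 1] extended the upper bound to all finite fields and to several objects. Their argument, restricted to one object, is the simplest proof of the general bound that we know.

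The proofs in [6] and [8] both follow the total-capacity method of [9], [10]. They bound the size of every recovery set other than a fixed smallest one, charge all requests to the combined capacity of the servers, and find the cheapest division of the demand.

This paper avoids that trade-off by counting servers *outside* the smallest recovery set. The count has precedents. For disjoint sets it gives the classical bound on the number of orthogonal checks [11, Ch. 13, Thm. 17]. Closest to our argument, Yu, Sun, and Zhang [4, proof of Thm. 2] use it for Reed–Muller codes, in the form of a solution to the dual linear program, drawing on the recovery-set structure found in [3]. We observe that the count applies to every linear code and that, together with the trivial bound $n/a$, it gives the full upper bound of [6].

Section II sets up the problem and lists our contributions, and Section III recalls orthogonal checks. Section IV proves the main theorem. Section V treats equality, systematic codes, and designs, and Section VI concludes.

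## II. Problem Statement

### A. Preliminaries and Notation

Write $[n]=\{1,\dots,n\}$. Let $G\in\mathbb F_q^{k\times n}$ have rank $k<n$ and columns $c^1,\dots,c^n$, and let $e_1,\dots,e_k$ be the standard basis of $\mathbb F_q^k$. The dual of the code $\mathcal C$ generated by $G$ is $\mathcal C^\perp=\{h\in\mathbb F_q^n: Gh=0\}$. Its minimum distance $d^\perp$ is therefore the least number of linearly dependent columns of $G$. The support and Hamming weight of $h$ are $\mathrm{Supp}(h)$ and $\mathsf w(h)$.

A family of equal-sized subsets of a set $V$ is a *$t$-design on $V$* if every $t$-subset of $V$ lies in the same positive number of its members.

### B. Service Rates of Codes

The objects $o_1,\dots,o_k\in\mathbb F_q$ are encoded so that server $j$ stores $(o_1,\dots,o_k)\,c^j$. A set $R\subseteq[n]$ is a *recovery set* for $o_i$ if $e_i$ lies in the span of the columns indexed by $R$.

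An *allocation* assigns a nonnegative rate to each recovery set of each object, so that the sets containing any given server have total rate at most $1$. It serves $o_i$ at the sum $\lambda_i$ of the rates assigned for that object. The SRR consists of all vectors $(\lambda_1,\dots,\lambda_k)$ obtained in this way.

In [6], only inclusion-minimal recovery sets are allowed. The region is the same, since moving requests to a recovery subset increases no server's load.

### C. Maximal Achievable Individual Service Rates

Fix $\ell\in[k]$, and let $\lambda_\ell^{\max}$ be the largest value of $\lambda_\ell$ in the SRR. From now on, recovery sets are those of $o_\ell$. Requests for other objects can be dropped, so $\lambda_\ell^{\max}$ is the maximum of $\sum_R\lambda_R$ over rates $\lambda_R\ge0$ satisfying

$$
\sum_{R\ni j}\lambda_R\le 1\qquad\text{for all } j\in[n]. \tag{1}
$$

Summing (1) over the servers in a set $T\subseteq[n]$ gives

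$$
\sum_R\lambda_R\,|R\cap T|\le |T|. \tag{2}
$$

Let $\mathcal O$ be a recovery set of the smallest size $a$. Its columns are independent and none can be omitted. Hence there is a unique $v\in\mathbb F_q^n$ with

$$
Gv=e_\ell,\qquad \mathrm{Supp}(v)=\mathcal O. \tag{3}
$$

### D. Summary of Contributions

1. We prove [6, Thm. 1] over every finite field (Theorem 1). The upper bound takes two applications of (2). The lower bound was already immediate in [6], and we keep its argument.
2. For $d^\perp>a$, we read off from the proof a necessary and sufficient condition for $\lambda_\ell^{\max}=1+(n-a)/(d^\perp-a)$ (Theorem 2).
3. We recover the results of [6] on systematic codes, including binary Hamming codes (Corollaries 1 and 2).

None of the proofs relies on a cited result.

## III. Majority-Logic Decoding

MLD estimates a symbol from several disjoint groups of coordinates and takes a vote. For example, consider the binary $[7,3]$ Simplex code whose $j$-th column is the binary expansion of $j$. The checks supported on $\{1,2,3\}$, $\{1,4,5\}$, and $\{1,6,7\}$ show that every codeword $x$ satisfies

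$$
x_1=x_2+x_3=x_4+x_5=x_6+x_7 .
$$

An error can corrupt only one of these four estimates. In a storage system, the same four groups can serve four requests at once.

In general, checks $h^1,\dots,h^J\in\mathcal C^\perp$ are *orthogonal on $\mathcal O$* if each agrees with $v$ on $\mathcal O$ and the sets $\mathrm{Supp}(h^i)\setminus\mathcal O$ are pairwise disjoint. This is orthogonality on a linear combination of symbols, as in Massey [12]. Let $J_{\mathcal O}$ be the largest possible $J$.

Over $\mathbb F_2$, agreement with $v$ on $\mathcal O$ means only that $\mathcal O\subseteq\mathrm{Supp}(h^i)$. Thus $J_{\mathcal O}$ is then exactly the quantity used in [6].

## IV. MLD and the Axis Intercepts of the SRR

Let $h^1,\dots,h^{J_{\mathcal O}}$ be orthogonal on $\mathcal O$. The vectors

$$
v,\quad v-h^1,\quad\dots,\quad v-h^{J_{\mathcal O}}
$$

all solve $Gu=e_\ell$, and their supports are pairwise disjoint. Assigning rate $1$ to each support serves $o_\ell$ at rate $1+J_{\mathcal O}$. This proves the lower bound in the following theorem.

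**Theorem 1** (Ly and Soljanin [6]; upper bound for general $q$ in [8]). *Let $G\in\mathbb F_q^{k\times n}$ have rank $k<n$, and let all servers have unit capacity. If $\mathcal O$ is a smallest recovery set for $o_\ell$ and $a=|\mathcal O|$, then*

$$
1+J_{\mathcal O}\;\le\;\lambda_\ell^{\max}\;\le\;1+\frac{n-a}{\max\{d^\perp-a,\;a\}} .
$$

*In particular, if $d^\perp>a$, then $\lambda_\ell^{\max}\le 1+\dfrac{n-a}{d^\perp-a}$.*

*Proof.* It remains to prove the upper bound. We treat the two denominators separately.

**Step 1: Count all servers.** Every recovery set has at least $a$ servers. By (2) with $T=[n]$, the total rate is at most $n/a=1+(n-a)/a$.

**Step 2: Count the servers outside $\mathcal O$.** Assume $d^\perp>a$, since otherwise Step 1 suffices. The recovery sets that contain $\mathcal O$ share a server, so their total rate is at most $1$.

Any other recovery set $R$ misses some $j\in\mathcal O$. By (3), $c^j$ is a combination of $e_\ell$ and the other columns of $\mathcal O$, and $e_\ell$ is a combination of the columns of $R$. The columns of $\mathcal O\cup R$ are therefore dependent, so $R$ has at least $d^\perp-a$ servers outside $\mathcal O$. By (2) with $T=[n]\setminus\mathcal O$, these sets have total rate at most $(n-a)/(d^\perp-a)$. $\blacksquare$

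**Remark 1** (Comparison with earlier proofs). Put $b=\max\{d^\perp-a,a\}$. The proofs in [6] and [8] proceed as follows.

1. They build a nonzero dual codeword from $\mathcal O$ and another minimal recovery set $R$, and estimate its weight.
2. They deduce $|R|\ge b$.
3. They compare the load $ax+b(\lambda_\ell-x)$ with the total capacity $n$, where $x$ is the rate on $\mathcal O$.
4. They use $b\ge a$ and $x\le1$ to see that $x=1$ is the best case. In [6] this is phrased as a greedy assignment.

We keep the linear dependence behind the first item and replace the other three by direct counts. The inequality $|\mathcal O\cup R|\ge d^\perp$ already occurs in the proof of [8, Lem. 3], where it is weakened to a bound on $|R|$. That weakening forgets that $d^\perp-a$ of the servers of $R$ lie outside $\mathcal O$. The two kinds of request then compete for one budget, which is why an optimization is needed. Keeping the location of the servers lets us bound each kind separately.

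**Remark 2** (Unequal capacities). Step 2 uses only (3), and never compares the size of $\mathcal O$ with that of another recovery set. It therefore applies to every inclusion-minimal recovery set $\mathcal O$ with $|\mathcal O|<d^\perp$. If server $j$ has capacity $\mu_j$, the right side of (2) becomes $\sum_{j\in T}\mu_j$, and the same argument gives

$$
\lambda_\ell^{\max}\le \min_{j\in\mathcal O}\mu_j+\frac{1}{d^\perp-|\mathcal O|}\sum_{j\notin\mathcal O}\mu_j .
$$

Unlike a total-capacity bound, this involves only the slowest server in $\mathcal O$.

**Remark 3** (The hypotheses). Two conditions made explicit above cannot be dropped.

- The last assertion of Theorem 1 needs $d^\perp>a$, which is implicit in [6]. For the binary columns $e_1+e_2,\ e_2+e_3,\ e_3,\ e_3$ and $\ell=1$, we have $a=3$ and $d^\perp=2$. The expression $1+(n-a)/(d^\perp-a)$ is then $0$.
- For $q>2$, orthogonality cannot be defined by supports alone. For the ternary columns $(0,1)^\top,(1,1)^\top,(2,1)^\top$ and $\ell=1$, we have $a=2$, so $\lambda_1^{\max}\le3/2<2$. Yet the support of the check $(1,1,1)^\top$ contains $\mathcal O$.

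## V. Application to Systematic Codes and Combinatorial Designs

We now ask when the two estimates in Step 2 are exact, and then specialize the answer to systematic matrices.

### A. Attaining the Bound

Define

$$
\mathcal N_{\mathcal O}=\bigl\{\mathrm{Supp}(h)\setminus\mathcal O \;:\; h\in\mathcal C^\perp,\ \mathsf w(h)=d^\perp,\ h \text{ agrees with } v \text{ on }\mathcal O\bigr\}.
$$

Its members are exactly the recovery sets of size $d^\perp-a$ that avoid $\mathcal O$. Indeed, each member is the support of $v-h$, and so is such a set. Conversely, let $R$ be such a set, and let $u$ be supported in $R$ with $Gu=e_\ell$. Then $h=v-u$ is a nonzero dual codeword that agrees with $v$ on $\mathcal O$. Its support lies in the $d^\perp$-element set $\mathcal O\cup R$, and hence equals it.

**Theorem 2.** *In the setting of Theorem 1, suppose $d^\perp>a$. Then*

$$
\lambda_\ell^{\max}=1+\frac{n-a}{d^\perp-a}
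$$

*if and only if the members of $\mathcal N_{\mathcal O}$ can be given nonnegative weights so that, for each $j\notin\mathcal O$, the members containing $j$ have total weight $1$.*

*Proof.* Given such weights, use them as rates and assign rate $1$ to $\mathcal O$. Every server then has load $1$, so (2) is an equality for $T=[n]\setminus\mathcal O$. Hence the weights sum to $(n-a)/(d^\perp-a)$, and the bound of Step 2 is attained.

Conversely, take an allocation attaining that bound, so that both estimates in Step 2 are equalities. The sets containing $\mathcal O$ have total rate $1$ and fill every server of $\mathcal O$. All other sets of positive rate therefore avoid $\mathcal O$. Equality in the second estimate forces these other sets to have exactly $d^\perp-a$ servers each and, together, to fill every server outside $\mathcal O$. Their rates are the required weights. $\blacksquare$

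Now let $G=[I_k\mid P]$ be systematic, and take $\mathcal O=\{\ell\}$. Any check that is nonzero at $\ell$ can be scaled to agree with $v$ there. Thus $\mathcal N_{\{\ell\}}$ consists of the supports of the minimum-weight dual codewords through $\ell$, with $\ell$ removed.

**Corollary 1** ([6, Thm. 2 and Cor. 1] for $q=2$; see also [7, Thm. 2]). *If $G$ is systematic and $d^\perp>1$, then*

$$
1+J_{\{\ell\}}\le\lambda_\ell^{\max}\le1+\frac{n-1}{d^\perp-1}.
$$

*The upper bound is attained if $\mathcal N_{\{\ell\}}$ is a $1$-design on $[n]\setminus\{\ell\}$. It is attained for every $\ell\in[k]$ if the supports of the minimum-weight dual codewords form a $2$-design on $[n]$.*

*Proof.* The bounds are Theorem 1 with $a=1$. Under either design hypothesis, every $j\ne\ell$ lies in the same number $r>0$ of members of $\mathcal N_{\{\ell\}}$. Apply Theorem 2 with all weights equal to $1/r$. $\blacksquare$

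### B. Simplex and MDS Codes

Corollary 1 gives the following known values [1], [2], [6] for systematic generator matrices.

*1) Binary Simplex codes, $k\ge2$.* The columns are all the nonzero vectors of $\mathbb F_2^k$. Thus $d^\perp=3$, and each pair of columns lies in exactly one dependent triple. Hence $\lambda_\ell^{\max}=1+(2^k-2)/2=2^{k-1}$.

*2) MDS codes, $k<n$.* Any $k$ columns are independent and any $k+1$ are dependent. The minimum-weight dual supports are therefore all the $(k+1)$-subsets of $[n]$, which form a $2$-design. Hence $\lambda_\ell^{\max}=1+(n-1)/k$.

### C. Hamming Codes

**Corollary 2** ([6, Thm. 3]). *For a systematic generator matrix of the binary Hamming code of length $2^m-1$, $m\ge2$, every object has maximal achievable rate $3$.*

*Proof.* Index the coordinates by the nonzero vectors of $\mathbb F_2^m$. The dual codewords are the evaluations of linear forms, so every nonzero one has weight $2^{m-1}$. Two distinct nonzero vectors are independent, so exactly $2^{m-2}$ forms equal $1$ on both. The supports thus form a $2$-design, and Corollary 1 gives the rate $1+(2^m-2)/(2^{m-1}-1)=3$. $\blacksquare$

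## VI. Conclusion

The upper bound of Ly and Soljanin follows from two separate counts. Every request uses at least $a$ of the $n$ servers. Every request also uses either all of $\mathcal O$ or at least $d^\perp-a$ of the remaining $n-a$ servers. Treating these facts separately removes the optimization from the earlier proofs, and the equality case of the second count yields the design conditions.
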